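# A SHORT CONVERGENCE PROOF FOR THE LP-NEWTON METHOD WITH LINESEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer, Herrich, Izmailov, and Solodov proved that, for a continuously differentiable equation with polyhedral constraints, the LP-Newton method with linesearch can stop or accumulate only at stationary points of the residual norm. We give a short elementary proof, valid for arbitrary norms and closed convex constraint sets. It needs no continuity of the subproblem's optimal value, no dual linear program, and no subdifferential calculus for the residual. The argument also covers piecewise smooth mappings whose residual on the constraint set does not exceed that of any smooth selection; stationarity then refers to an active selection. For this class we also recover local quadratic convergence, assuming Lipschitz-continuous derivatives and an error bound for the active selections.

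**Key words.** constrained equations; LP-Newton method; linesearch; global convergence; piecewise smooth mappings.

**AMS subject classifications.** 49M15, 65K05, 90C33

## 1. Introduction

The subject of this note is the constrained equation

$$F(z)=0,\quad z\in\Omega, \tag{1.1}$$

with a smooth or piecewise smooth mapping $F:\mathbb R^n\to\mathbb R^m$ and a nonempty closed convex set $\Omega\subset\mathbb R^n$. We measure the residual by $f(z):=\|F(z)\|$, the norms on $\mathbb R^n$ and $\mathbb R^m$ being arbitrary.

At a point $z\in\Omega$, the LP-Newton method of Facchinei, Fischer, and Herrich [5] obtains its step $\zeta$ from the following problem in $(\zeta,\gamma)$:

$$\begin{aligned}\text{minimize}\quad&\gamma\\ \text{subject to}\quad&\|F(z)+G(z)\zeta\|\le\gamma f(z)^2,\\ &\|\zeta\|\le\gamma f(z),\\ &z+\zeta\in\Omega.\end{aligned}\tag{1.2}$$

Here $G(z)$ is the Jacobian of $F$, or of an active smooth selection of $F$. For infinity-norms and polyhedral $\Omega$, problem (1.2) is a linear program. In that setting, Fischer, Herrich, Izmailov, and Solodov [8] added a linesearch to the method. Their main result [8, Theorem 3.1] states that, for continuously differentiable $F$, the algorithm is well-defined and every terminal or accumulation point $\bar z$ satisfies

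$$0\in\partial f(\bar z)+N_\Omega(\bar z). \tag{1.3}$$

Later work modified the algorithm, by a procedure for escaping nonstationary points in the piecewise smooth case [6] and by a trust-region strategy [1].

The proof in [8] is the only proof of this theorem that we know of. It has three stages. First, the optimal value of (1.2) is shown to be continuous away from solutions, by a theorem of parametric optimization. Next, descent at nonstationary points is derived from the dual linear program and from explicit formulas for the derivatives of the infinity-norm residual. Finally, vanishing stepsizes are excluded by passing to a limit of the search directions and invoking Clarke regularity.

Our proof dispenses with all three stages. After multiplication by $f(z)^2$, the objective of (1.2) reduces to

$$\max\{\|F(z)+G(z)\zeta\|,\ f(z)\|\zeta\|\}.$$

Comparison with $\zeta=0$ shows that *every LP-Newton direction has norm at most one*. The triangle inequality then controls the linesearch, and the predicted decrease tends to zero along bounded subsequences. Comparison with the step to any other fixed point of $\Omega$ gives an inequality in which one can simply pass to the limit. As the displayed expression involves no division by $f(z)$, accumulation points that solve (1.1) need no separate treatment.

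Several ingredients are known. The elimination of $\gamma$ and the feasible point with $\zeta=0$ occur within the proofs of Lemmas 3.1 and 3.2 of [8]. Estimating an Armijo test through the convexity of a linearized model is standard in convex composite optimization; see Burke [2] and Burke and Engle [3]. Counting the iterations that produce a fixed decrease is classical as well [9]. The closest analysis in that literature is [3, Lemma 3.2 and Theorem 4.1]. It concerns Gauss–Newton subproblems with a bound on the step, assumes a Lipschitz-continuous derivative, and identifies accumulation points through epi-convergence. Our argument needs neither this assumption nor epi-convergence. The contribution here is the observation that the scaled form of (1.2) reduces the whole theorem to elementary estimates.

Section 2 states the algorithm and the inequalities on which everything rests. Section 3 proves the main theorem. Section 4, which is not needed for that proof, derives the piecewise smooth extension and the local convergence results of [8] from the same inequalities.

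We write $Z$ for the solution set of (1.1), and $T_\Omega(z)$ and $N_\Omega(z)$ for the tangent and normal cones of convex analysis. The Clarke generalized gradient enters only through its definition [4, Section 2.1]: $g\in\partial f(z)$ means that

$$\langle g,d\rangle\le f^\circ(z;d):=\limsup_{y\to z,\ t\to0+}\frac{f(y+td)-f(y)}{t}\qquad\text{for all }d\in\mathbb R^n.$$

Beyond calculus we use one textbook fact [10, Theorem 27.4]. If a convex function $\ell:\mathbb R^n\to\mathbb R$ attains its minimum over $\Omega$ at $\bar z$, then there is a vector $g$ with

$$-g\in N_\Omega(\bar z),\qquad \ell(y)\ge\ell(\bar z)+\langle g,y-\bar z\rangle\quad\text{for all }y\in\mathbb R^n. \tag{1.4}$$

(Separate the open convex set $\{(y,s)\mid s>\ell(y)\}$ from $\Omega\times\{\ell(\bar z)\}$. The hyperplane cannot be vertical, and $g$ is its slope.)

## 2. The algorithm and its subproblem

For $z\in\Omega\setminus Z$, let $\gamma(z)$ be the optimal value of (1.2), and put

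$$\Delta(z):=\gamma(z)f(z)^2-f(z). \tag{2.1}$$

The method of [8] is as follows.

**Algorithm 1.** Fix $\sigma,\theta\in(0,1)$ and $z^0\in\Omega$. For $k=0,1,\dots$:

1. Stop if $F(z^k)=0$.
2. Find a solution $(\zeta^k,\gamma(z^k))$ of (1.2) with $z=z^k$. Stop if $\Delta(z^k)=0$.
3. Let $\alpha_k$ be the first of the numbers $\alpha=1,\theta,\theta^2,\dots$ for which
$$f(z^k+\alpha\zeta^k)\le f(z^k)+\sigma\alpha\Delta(z^k). \tag{2.2}$$
4. Put $z^{k+1}:=z^k+\alpha_k\zeta^k$.

All trial points lie in $\Omega$, by convexity. The next lemma holds for any matrix $G(z)$.

**Lemma 2.1.** *Let $z\in\Omega\setminus Z$. Then (1.2) is solvable, and each solution $(\zeta,\gamma(z))$ satisfies*

$$\Delta(z)\le0,\qquad\|\zeta\|\le1,\qquad\|F(z)+G(z)\zeta\|\le f(z)+\Delta(z). \tag{2.3}$$

*Moreover,*

$$f(z)+\Delta(z)\le\max\{\|F(z)+G(z)(y-z)\|,\ f(z)\|y-z\|\}\quad\text{for all }y\in\Omega. \tag{2.4}$$

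*Proof.* Set $\varphi(d):=\max\{\|F(z)+G(z)d\|,\ f(z)\|d\|\}$. The first two constraints in (1.2) say that $\varphi(\zeta)\le\gamma f(z)^2$. Thus (1.2) amounts to minimizing the continuous coercive function $\varphi$ over the closed set $\Omega-z$. The minimum is attained and equals $\gamma(z)f(z)^2=f(z)+\Delta(z)$, which gives (2.4). For a minimizer $\zeta$ we have $\varphi(\zeta)=f(z)+\Delta(z)\le\varphi(0)=f(z)$, which gives (2.3). □

## 3. Smooth equations

In this section $F$ is continuously differentiable and $G=F'$. We first bound the stepsize from below.

**Lemma 3.1.** *For each bounded set $B\subset\Omega$ and each $\delta>0$ there is $\bar\alpha>0$ with the following property: if $z^k\in B$ and $\Delta(z^k)\le-\delta$, then step 3 ends with $\alpha_k\ge\bar\alpha$.*

*Proof.* Since $F'$ is uniformly continuous on bounded sets, the mean-value theorem gives $t\in(0,1]$ such that

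$$\|F(z+\alpha\zeta)-F(z)-\alpha F'(z)\zeta\|\le(1-\sigma)\delta\alpha\quad\text{for all }z\in B,\ \|\zeta\|\le1,\ \alpha\in(0,t]. \tag{3.1}$$

For $\alpha\in(0,t]$, the triangle inequality and (2.3) now yield

$$\begin{aligned}f(z^k+\alpha\zeta^k)&\le(1-\alpha)\|F(z^k)\|+\alpha\|F(z^k)+F'(z^k)\zeta^k\|+(1-\sigma)\delta\alpha\\&\le f(z^k)+\alpha\Delta(z^k)+(1-\sigma)\delta\alpha\\&\le f(z^k)+\sigma\alpha\Delta(z^k).\end{aligned}\tag{3.2}$$

Hence every $\alpha\in(0,t]$ passes the test (2.2), and $\bar\alpha:=\theta t$ works. □

Next we show that (2.4), with $\Delta$ replaced by zero, forces stationarity.

**Lemma 3.2.** *A point $\bar z\in\Omega$ satisfies (1.3) if*

$$f(\bar z)\le\max\{\|F(\bar z)+F'(\bar z)(y-\bar z)\|,\ f(\bar z)\|y-\bar z\|\}\quad\text{for all }y\in\Omega. \tag{3.3}$$

*Proof.* Put $\ell(y):=\|F(\bar z)+F'(\bar z)(y-\bar z)\|$. For $y\in\Omega$ with $\|y-\bar z\|<1$ we have $\ell(y)\ge f(\bar z)=\ell(\bar z)$. This is trivial if $f(\bar z)=0$, and otherwise the second entry of the maximum in (3.3) is less than $f(\bar z)$. As $\ell$ is convex, $\bar z$ minimizes it over $\Omega$. Take $g$ from (1.4). For every $d\in\mathbb R^n$, as $t\to0+$,

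$$f(\bar z+td)-f(\bar z)=\ell(\bar z+td)-\ell(\bar z)+o(t)\ge t\langle g,d\rangle+o(t). \tag{3.4}$$

Thus $f^\circ(\bar z;d)\ge\langle g,d\rangle$ for all $d$, that is, $g\in\partial f(\bar z)$. Since $-g\in N_\Omega(\bar z)$, (1.3) follows. □

The main theorem is now immediate. For infinity-norms and polyhedral $\Omega$, it is [8, Theorem 3.1].

**Theorem 3.3.** *Let $F$ be continuously differentiable, $G=F'$, and $\Omega$ nonempty, closed, and convex. For every $z^0\in\Omega$, Algorithm 1 is well-defined. If it stops, its last iterate satisfies (1.3). Otherwise, whenever a subsequence $\{z^{k_j}\}$ converges to a point $\bar z$, we have $\Delta(z^{k_j})\to0$, and $\bar z$ satisfies (1.3).*

*Proof.* Step 2 can be carried out by Lemma 2.1. If the algorithm does not stop there, then $\Delta(z^k)<0$, and step 3 is finite by Lemma 3.1 with $B=\{z^k\}$ and $\delta=-\Delta(z^k)$.

If the algorithm stops at $z^k$, then (3.3) holds at this point: trivially if $F(z^k)=0$, and by (2.4) if $\Delta(z^k)=0$. So Lemma 3.2 applies.

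Now let $z^{k_j}\to\bar z$. Fix $\delta>0$, and take $\bar\alpha$ from Lemma 3.1 for the bounded set $B=\{z^{k_j}\mid j\ge0\}$. Each iteration $k_j$ with $\Delta(z^{k_j})\le-\delta$ lowers $f$ by at least $\sigma\bar\alpha\delta$. Since $f\ge0$ and no iteration raises $f$, there are only finitely many such iterations. Hence $\Delta(z^{k_j})\to0$. Finally, put $z=z^{k_j}$ in (2.4), keep $y\in\Omega$ fixed, and let $j\to\infty$. The result is (3.3), and Lemma 3.2 applies again. □

**Remark 3.4.** Relation (3.4) also gives $f'(\bar z;d)=\ell'(\bar z;d)\ge\langle g,d\rangle\ge0$ for all $d\in T_\Omega(\bar z)$. Thus terminal and accumulation points are B-stationary, a conclusion that [8] obtains separately in its Proposition 3.2.

## 4. Piecewise smooth equations

Now let $F$ be continuous, and let $F^1,\dots,F^q:\mathbb R^n\to\mathbb R^m$ be continuously differentiable mappings such that the set

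$$\mathcal A(z):=\{p\mid F^p(z)=F(z)\}$$

is nonempty for every $z$. Let $G(z)=(F^{p(z)})'(z)$ for some choice of $p(z)\in\mathcal A(z)$, and write $f_p(z):=\|F^p(z)\|$. As in [8], we assume that

$$f(z)\le f_p(z)\quad\text{for all }z\in\Omega\text{ and }p=1,\dots,q. \tag{4.1}$$

The smooth case is $q=1$, and there (4.1) is automatic.

### 4.1. Global convergence

The following statement contains [8, Theorem 4.1].

**Theorem 4.1.** *In the setting of this section, assume (4.1). For every $z^0\in\Omega$, Algorithm 1 is well-defined, and $\Delta(z^{k_j})\to0$ along every convergent subsequence of iterates. Every terminal or accumulation point $\bar z$ satisfies*

$$0\in\partial f_p(\bar z)+N_\Omega(\bar z)\quad\text{for some }p\in\mathcal A(\bar z).$$

*Proof.* Choose $t$ so that (3.1) holds for each of $F^1,\dots,F^q$. With $p=p(z^k)$, the computation (3.2) applied to $F^p$ gives

$$f_p(z^k+\alpha\zeta^k)\le f(z^k)+\sigma\alpha\Delta(z^k)\quad\text{for }\alpha\in(0,t].$$

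By (4.1), this implies (2.2). So Lemma 3.1 remains valid. In the proof of Theorem 3.3, well-definedness and $\Delta(z^{k_j})\to0$ were deduced from Lemmas 2.1 and 3.1 alone, so they hold here too.

At a terminal point $\bar z$, (3.3) holds for the mapping $F^{p(\bar z)}$, trivially or by (2.4). If $z^{k_j}\to\bar z$, some index $p$ equals $p(z^{k_j})$ for infinitely many $j$. Passing to the limit along these $j$ gives $F^p(\bar z)=F(\bar z)$ and, by (2.4), inequality (3.3) for the mapping $F^p$. In both cases, apply Lemma 3.2 to the selection in question. □

### 4.2. Local quadratic convergence

Put $Z_p:=\{z\in\Omega\mid F^p(z)=0\}$. The next theorem contains Theorems 3.3 and 4.2 and Corollary 4.1 of [8], which are derived there from the local theory in [5, 7]. Condition (a) is Assumption 3 of [5], and condition (b) is the piecewise error bound of [7]. The proof follows the usual pattern for Newton-type methods under an error bound, as in [5].

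**Theorem 4.2.** *In the setting of this section, assume (4.1). Let $\bar z\in Z$, and let $(F^p)'$ be Lipschitz-continuous near $\bar z$ for each $p\in\mathcal A(\bar z)$. Suppose that one of the following holds:*

(a) *$\gamma(\cdot)$ is bounded above on $\Omega\setminus Z$ near $\bar z$;*

(b) *there is $\omega>0$ such that $\operatorname{dist}(z,Z_p)\le\omega f_p(z)$ for all $p\in\mathcal A(\bar z)$ and all $z\in\Omega$ near $\bar z$.*

*If some iterate of Algorithm 1 is sufficiently close to $\bar z$, then the algorithm either stops at a point of $Z$ or converges Q-quadratically to a point of $Z$.*

*Proof.* Choose $L>0$ and a closed ball $U$ of radius $r>0$ about $\bar z$ such that, for all $y,z\in U$ and $p\in\mathcal A(\bar z)$, we have $\mathcal A(z)\subset\mathcal A(\bar z)$ and

$$\|F^p(y)-F^p(z)\|\le L\|y-z\|,\qquad\|F^p(y)-F^p(z)-(F^p)'(z)(y-z)\|\le L\|y-z\|^2. \tag{4.2}$$

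We first check that (b) implies (a). For $z\in\Omega\setminus Z$ near $\bar z$, let $y$ be a point of $Z_{p(z)}$ nearest to $z$. Then $y\in U$ and $\|y-z\|\le\omega f(z)$. Hence (2.4) and (4.2) give $\gamma(z)\le\max\{L\omega^2,\omega\}$.

Assume (a), let $\Gamma>0$ be the corresponding bound, and put $K:=\Gamma+L\Gamma^2$. Shrink $r$ so that $\gamma\le\Gamma$ on $U\cap(\Omega\setminus Z)$ and $Kf\le\min\{1/2,1-\sigma\}$ on $U$. Suppose that an iterate $z^k\notin Z$ satisfies

$$\|z^k-\bar z\|+2\Gamma f(z^k)\le r, \tag{4.3}$$

as is the case when it is close enough to $\bar z$. By (2.1), $-f(z^k)\le\Delta(z^k)\le-f(z^k)/2$, so the algorithm does not stop. Also $\|\zeta^k\|\le\Gamma f(z^k)$, so $z^k+\zeta^k\in U$. From (4.1), (4.2), and the constraints in (1.2),

$$f(z^k+\zeta^k)\le f_{p(z^k)}(z^k+\zeta^k)\le Kf(z^k)^2\le\min\{1/2,1-\sigma\}f(z^k).$$

Since $(1-\sigma)f(z^k)\le f(z^k)+\sigma\Delta(z^k)$, the unit step is accepted. This step at least halves $f$ and has length at most $\Gamma f(z^k)$, so $z^{k+1}$ satisfies (4.3) as well.

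By induction, either an iterate lies in $Z$, or the steps are summable and the iterates converge to some $\hat z\in Z\cap U$. In the second case, for all large $k$,

$$\|z^{k+1}-\hat z\|\le\Gamma\sum_{i>k}f(z^i)\le2\Gamma f(z^{k+1})\le2\Gamma Kf(z^k)^2\le2\Gamma KL^2\|z^k-\hat z\|^2.$$

The last inequality uses $f(z^k)\le f_p(z^k)\le L\|z^k-\hat z\|$ for $p\in\mathcal A(\hat z)$, which follows from (4.1) and (4.2). □
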